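# A Short Proof that Causal Trees with Latent Variables Are PAC-Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadepalli and Russell (2021) gave a PAC guarantee for learning causal trees of bounded degree, with hidden internal nodes, from random examples and exact experiments. We give a short, self-contained proof of this guarantee that needs neither their normal form theorem nor their faithfulness assumption. The sample serves only to choose which inputs to keep. Experiments then recover the target on those inputs exactly, so the probabilistic analysis is a single union bound. We modify their algorithm, and show by example that some modification is necessary.

## Introduction

A causal tree passes the influence of its inputs to a target variable through hidden stochastic nodes. Tadepalli and Russell (2021) study how to learn its structure and parameters when only the inputs can be set and only the target can be observed. Their proof, the only one we know of, develops a chain rule, a normalization procedure, and control and context inputs for the hidden nodes. It then bounds two kinds of error, missing subtrees and spurious ones. The second bound requires a faithfulness assumption.

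We avoid both kinds of error. We first set to 0 every input that the sample does not need. Each surviving input then has a witness to its relevance, and three elementary lemmas show that these witnesses suffice for exact learning. The learned function is therefore one of at most $2^p$ functions fixed in advance, where $p$ is the number of inputs. Occam's razor (Blumer et al. 1987) finishes the proof.

Several ingredients come from earlier work. Bottom-up merging, the proportionality criterion for a merge, and the rescaling of a table by its extreme entries are from Tadepalli and Russell. Witnesses (justifying assignments), bit-by-bit walks between assignments, and restriction to witnessed variables are standard in learning read-once formulas (Angluin, Hellerstein, and Karpinski 1993; Bshouty et al. 1994). Closest to our exact learning step is the work of Bshouty, Hancock, and Hellerstein (1995) on deterministic Boolean gates of bounded fan-in. Our windows are their justifying assignments for sets of variables, also called relevance hypercubes (see Chistikov 2012). Our modules are a real-valued form of the decompositions of Ashenhurst (1959). Cohen (2026) merges bottom-up by rank tests to learn tree tensor networks from quantum states, under a gap assumption. Our proof invokes no result from these papers.

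## Problem Setup

A *causal tree* has Boolean variables as nodes, with edges directed from the $p$ leaves, the inputs, toward the root $R$. Each of its $q$ non-leaf nodes has a conditional probability table (CPT) over at most $k$ parents. The degree $k$ is a constant.

Write $f(\mathbf x)=\Pr(R=1\mid \mathbf x)$. The learner receives a sample $S$ of $m$ independent draws from an arbitrary distribution $P$ on $\{0,1\}^p$. It may query an oracle EXP for the exact value of $f$ at any input. The *error* of a function $h$ is $\Pr_{\mathbf x\sim P}[h(\mathbf x)\ne f(\mathbf x)]$.

Theorem 3 of Tadepalli and Russell assumes *$\alpha$-faithfulness*: a random example refutes any given spurious subtree with probability at least $\alpha$. It asserts that if

$$m>\max\Big(\frac q\epsilon\ln\frac{2q}\delta,\ \frac1\alpha\ln\frac{2(q+k\ln p)}\delta\Big),$$

then with probability at least $1-\delta$ their procedure BuildTree outputs a causal model of error at most $\epsilon$, with time and queries polynomial in $p,q,1/\alpha,1/\delta,1/\epsilon$.

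We prove this guarantee for a procedure LearnTree, using only the first term of the maximum and no faithfulness.

## Multilinear Form of Causal Trees

**Definition 1** *A $k$-formula is a rooted tree whose leaves are distinct Boolean variables and whose other nodes, the gates, each apply a real multilinear polynomial to the values of at most $k$ parents.*

We use the same name for a formula and the function it computes. In a causal tree the parents of a node are independent given the inputs, so the probability that the node is 1 is multilinear in their probabilities. Hence $f$ is a $k$-formula.

For a node $n$ of a formula $g$, let $g_n$ be the function computed at $n$, and let $L(n)$ be the set of variables *under* $n$, that is, in its subtree. We use two facts.

*Affinity.* Each gate on the path from $n$ to the root is affine in the value arriving along that path. Thus

$$g=\beta+\gamma\, g_n, \tag{1}$$

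where $\beta$ and $\gamma$ involve only variables and gates outside the subtree of $n$. If $g_n$ is nonconstant, then $g$ and $g_n$ determine $\beta$ and $\gamma$.

*Interpolation.* Fix a product of two-element sets of reals. Any value of a multilinear polynomial is a linear combination of its values on this product, with coefficients independent of the polynomial.

**Definition 2** *The slice $g_{A,\mathbf w}$ is the function on $\{0,1\}^A$ obtained by fixing the variables outside $A$ as in $\mathbf w$. The set $A$ is a module if all slices on $A$ lie in $\operatorname{span}(1,\varphi)$ for a single function $\varphi$. A witness for a variable is a pair of assignments that differ only in that variable and give different values of $g$. A witness set is a set of assignments containing a witness for every variable.*

Any nonconstant slice of a module can serve as $\varphi$.

For nonempty $A$, call a node *live* if a variable of $A$ is under it, and *frozen* otherwise. Substituting the values that the frozen nodes take at $\mathbf w$ into the live gates gives a $k$-formula $F(A,\mathbf w)$, which computes the slice $g_{A,\mathbf w}$.

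Our first lemma replaces a module by a single variable.

**Lemma 1** *Let $g$ be a $k$-formula with more than $k$ variables and a witness set $W$.*

*(a) Some module has between $2$ and $k$ variables.*

*(b) Let $A$ be any module with a nonconstant slice $\varphi$, minimized at $\mathbf z$ and maximized at $\mathbf d$. With $\mathbf b$ ranging over assignments outside $A$, put*

$$\psi=\frac{\varphi-\varphi(\mathbf z)}{\varphi(\mathbf d)-\varphi(\mathbf z)},\qquad g'(0,\mathbf b)=g(\mathbf z,\mathbf b),\qquad g'(1,\mathbf b)=g(\mathbf d,\mathbf b).$$

*Then $0\le\psi\le1$ and*

$$g(\mathbf a,\mathbf b)=(1-\psi(\mathbf a))\,g'(0,\mathbf b)+\psi(\mathbf a)\,g'(1,\mathbf b). \tag{2}$$

*Moreover, $g'$ is a $k$-formula with witness set $W'=\{(y,\mathbf b): y\in\{0,1\},\ (\mathbf a,\mathbf b)\in W\}$.*

**Proof:** (a) Take a node $n$ with $|L(n)|\ge2$ farthest from the root. Each of its parents has exactly one variable under it, so $|L(n)|\le k$. By (1), $L(n)$ is a module.

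(b) Every slice on $A$ is affine in $\psi$, which has minimum $\psi(\mathbf z)=0$ and maximum $\psi(\mathbf d)=1$. This gives (2).

Fix all but one variable $x_i$ of $A$ so that $\psi$ becomes $c+c'x_i$ with $c'\ne0$. The resulting slice of $g$ is a $k$-formula. By (2), substituting $(y-c)/c'$ for $x_i$ in the gate that reads it gives a $k$-formula for $g'$.

Also by (2), a witness for a variable of $A$ yields one for $y$. A witness for any other variable remains a witness for at least one value of $y$. □

## The Learning Algorithm

It remains to recognize a module without examining its exponentially many slices. In the next two subsections, $g$ is a $k$-formula that we can query and $W$ is a known witness set. The tree of $g$ appears only in the analysis.

### Widening a Window

**Definition 3** *A window is a pair $(I,\mathbf w)$, with $I$ nonempty, such that $g_{I,\mathbf w}$ depends on every variable of $I$.*

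Algorithm 1 walks from $\mathbf w$ toward each assignment in $W$. It skips and records the flips that would change the slice.

**Algorithm 1** Widening a Window

```
Procedure Widen(I, w)
1: for each u in W do
2:    v ← w
3:    for each variable j outside I with v_j ≠ u_j do
4:       if flipping v_j leaves the slice g_{I,v} unchanged then flip v_j
5:       else record (I ∪ {j}, v)
6: return one recorded pair for each j that was recorded
```

**Lemma 2** *Let $(I,\mathbf w)$ be a window. Every pair $(I\cup\{j\},\mathbf v)$ returned by Widen is a window with $F(I,\mathbf v)=F(I,\mathbf w)$. For every live gate $n$ that has a frozen parent, some returned $j$ is under a frozen parent of $n$.*

**Proof:** Flipping $v_j$ can alter only one polynomial of $F(I,\mathbf v)$, namely that of the first live gate on the path from $j$ to the root. The live parents of this gate compute nonconstant functions of disjoint variables. By interpolation, altering its polynomial therefore alters the function it computes. This alters the slice, because in (1), applied to $F(I,\mathbf v)$, the window property gives $\gamma\not\equiv0$.

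Hence the flips made in line 4 preserve $F(I,\mathbf v)$. A recorded pair is a window because its slice depends on all of $I$ and on $j$.

Now let $D$ be the set of variables under the frozen parents of $n$. The polynomial at $n$ in $F(I,\mathbf u)$ depends only on the bits of $\mathbf u$ in $D$, and these bits affect no other polynomial. So the two members of a witness for a variable of $D$ give different polynomials at $n$. One of them, $\mathbf u$, gives a polynomial different from that of $\mathbf w$. Since the walk toward $\mathbf u$ preserves this polynomial, it must skip and record some $j\in D$. □

### Testing for a Module

**Algorithm 2** Testing a Set of at Most $k$ Variables

```
Procedure Test(A)
1: find w in W such that (A, w) is a window; reject if there is none
2: φ ← g_{A,w};  U ← span(1, φ)
3: list all windows reached from (A, w) by at most k−1 successive calls to Widen
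4: accept if, for each listed (I, v), every slice of g_{I,v} on A lies in U;
   otherwise reject
```

**Lemma 3** *Test accepts a nonempty set $A$ if and only if $A$ is a module.*

**Proof:** If $A$ is a module, its nonconstant slices all depend on the same variables. The witnesses show that these are all the variables of $A$. So line 1 succeeds and Test accepts.

Conversely, suppose Test accepts, and fix any assignment $\mathbf b$. The formulas $F=F(A,\mathbf w)$ and $F(A,\mathbf b)$ have the same tree. To *switch* a gate of $F$ is to give it its polynomial from $F(A,\mathbf b)$. We must show that switching all the gates yields a function in $U$.

*One gate.* Let $n$ be a gate of $F$. Let $\Phi(\mathbf t)$ be the function that $F$ computes when the frozen parents of $n$ are given the real values $\mathbf t$. By (1), $\Phi$ is multilinear in $\mathbf t$.

There are at most $k-1$ such parents. Applying Lemma 2 once for each gives a listed window $(I,\mathbf v)$ in which $I\setminus A$ consists of one variable under each of them. The other gates of $F$ acquire no live parents along the way, so by Lemma 2 they keep their polynomials.

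Since $(I,\mathbf v)$ is a window, each variable of $I\setminus A$ moves the corresponding parent between two distinct values. Line 4 has thus verified that $\Phi(\mathbf t)\in U$ on a product of two-element sets. By interpolation this holds for all $\mathbf t$. In particular, switching $n$ alone yields a function in $U$.

*All gates.* Switch the gates one at a time, each before its parents. Suppose the function computed just before switching $n$ is $\lambda+\mu\varphi\in U$. The subtree of $n$ is still that of $F$. It computes a nonconstant function $\varphi_n$, which the switch changes to some $\varphi_n'$.

Write $\varphi=\beta+\gamma\varphi_n$ as in (1). By uniqueness, the coefficients in (1) for the current formula are $\lambda+\mu\beta$ and $\mu\gamma$. After the switch it therefore computes

$$\lambda+\mu(\beta+\gamma\varphi_n').$$

The function in parentheses is the result of switching $n$ alone, so we remain in $U$. □

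### Building the Tree

For a set $V$ of inputs, let $f_V(\mathbf x)$ be the value of $f$ after the bits of $\mathbf x$ outside $V$ are set to 0.

**Algorithm 3** Learning a Causal Tree

```
Procedure LearnTree(S, k)
1: if p ≤ k·2^(k−1) then S ← {0,1}^p
2: V ← the set of all inputs
3: while some j in V has f_{V−{j}} = f on S do V ← V − {j}
4: g ← f_V, as a function of V;  W ← one witness for each variable of V
5: while g has more than k variables do
6:    find A with 2 ≤ |A| ≤ k that Test accepts, and its slice φ
7:    create a latent node y with parents A and CPT ψ, as in Lemma 1
8:    g ← g';  W ← one witness for each variable, chosen from W'
9: create the root, with the variables of g as parents and g as its CPT
```

The witnesses in line 4 come from the sample. After line 3 we have $f_V=f$ on $S$, while each $j\in V$ has some $\mathbf x\in S$ with $f_{V-\{j\}}(\mathbf x)\ne f_V(\mathbf x)$. The restriction of $\mathbf x$ to $V$ and its copy with bit $j$ set to 0 form a witness for $j$.

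## Sample Complexity Analysis

**Theorem 1** *Fix $k$. Let the target be a causal tree with $p$ leaves, $q$ non-leaf nodes and degree at most $k$, and let EXP be exact. Let $P$ be arbitrary and $0<\epsilon,\delta<1$. If*

$$m\ \ge\ \frac1\epsilon\min\Big(q\ln\frac{2q}\delta,\ \ p\ln2+\ln\frac1\delta\Big),$$

*then with probability at least $1-\delta$, LearnTree outputs a causal tree of degree at most $k$ and error at most $\epsilon$. It makes $O(mp^2+p^{2k+1})$ queries and takes $O(mp^3+p^{2k+2})$ steps.*

**Proof:** By Lemmas 1 and 3, line 6 always finds a module, and $g$ remains a $k$-formula with witness set $W$ while losing variables. Every value of $g$ is a value of $f$ at a known input. So a query to $g$ costs one call to EXP, and line 9 produces a valid CPT.

By (2), a causal tree for $g'$ becomes one for $g$ when its leaf $y$ is replaced by the node of line 7. By induction, the output computes $f_V$ exactly.

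If $p\le k2^{k-1}$, then line 1 ensures that $f_V=f$. Otherwise $p\le kq$ gives $2q>2^k$, and so $(2q)^q\ge2^p$. The hypothesis on $m$ then reads $\epsilon m\ge p\ln2+\ln(1/\delta)$. There are at most $2^p$ functions $f_V$. The probability that any of them with error above $\epsilon$ agrees with $f$ on $S$ is at most

$$2^pe^{-\epsilon m}\le\delta.$$

Line 1 has constant cost for fixed $k$, and lines 3–4 make $O(mp^2)$ queries. Since $|W|\le2p$, a call to Widen examines $O(p^2)$ slices, each on fewer than $2k$ variables, and returns at most $p$ windows. Test makes $O(p^{k-2})$ such calls, and $O(p^k)$ queries in all. It runs at most $p^k$ times in each of fewer than $p$ rounds. The work per query is $O(p)$ steps, counting an arithmetic operation as one step. □

Line 1 serves only to obtain the bound in terms of $q$ for trees of constant size. The exponent of $p$ is larger than in the estimate $O(qp^{k+1}(2^k+m))$ given for BuildTree. Both are polynomial for fixed $k$, which is what the original theorem asserts.

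## Why the Procedure Must Change

This section is not needed for Theorem 1. It shows that the guarantee fails for BuildTree as printed. Line numbers refer to Algorithm 2 of Tadepalli and Russell. We read its line 13 as the intended exact test that the slices at the sample contexts are proportional up to additive constants.

Let $k=3$. Divide six inputs into three pairs with parities $s_1,s_2,s_3$, and let $R$ be the majority of these parities. Let $P$ be uniform on the 40 inputs with $s_1+s_2+s_3\ne2$.

Suppose a set contains an input but not its partner, and also meets another pair. Flipping the partner turns a nonconstant Boolean slice into one that is neither equal nor complementary to it, so the set is not a module. Neither is a union of two pairs, whose slices are the AND and the OR of their parities. The support of $P$ meets every edge of the cube, so every context of a nonempty set has probability at least $1/40$. Hence the target is $1/40$-faithful.

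Now suppose $S$ contains the whole support, an event whose probability tends to 1 as $m$ grows. Consider any candidate set $A$ of two or three inputs.

1. Line 7 does not make $A$ the root. Take the input with one 1 in each pair, placed outside $A$ where possible. Its value changes from 1 to 0 when the bits outside $A$ are zeroed.
2. If $A$ is one of the three pairs, line 11 fails, because zeroing $A$ changes the majority at no point of the support.
3. Any other $A$ is not a module and cannot pass line 13.

Thus BuildTree never merges anything and does not terminate.

## Conclusions and Future Work

Causal trees of bounded degree are PAC-learnable from examples and exact experiments under every input distribution, without faithfulness. Examples are needed only to supply witnesses, after which learning is deterministic and exact. The argument relies on exact comparisons of slices, so it does not cover an approximate oracle. That case, and the best possible exponent of $p$, are left open here.
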